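# The exact range of closed-form solutions to the trace-ratio problem, and a Krylov algorithm beyond it

Claude

*Autonomous unpublished manuscript*

## Abstract

The trace-ratio problem is a basic model for supervised dimensionality reduction. It is commonly said to have no closed-form solution, yet Shi and Wu gave one when the dimension $d$ is at least the number of samples $n$ and the reducing dimension $s$ is less than the number of classes $k$. In this work, we determine exactly how far closed forms extend. For almost all data with $d\ge n$ and $k\le s\le n-1$, we prove that the optimal value has algebraic degree $N=\binom{n-1}{s}-\binom{n-k}{s}$ and full symmetric Galois group. If $N\ge5$, every exact finite method built from arithmetic, radicals and eigenproblems must therefore solve an eigenproblem of order at least $N$, even if it is given the optimal values for all other $s$. We classify the closed-form cases for all $d,n,k,s$, with or without regularization, and find a new one at $k=s=2$. The same threshold governs approximate solutions. For well-conditioned data with $d\ge n$, fixed $k$ and large $n$, accuracy $\varepsilon$ costs $O(\log(1/\varepsilon))$ matrix-vector products when $s<k$, but $\Theta(s\log n/\sqrt\varepsilon)$ when $s\ge k$. A single block Krylov run attains the latter bound.

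**Keywords** Dimensionality reduction · Trace-ratio problem · Closed-form solution · Galois group · Additive compound matrix · Block Krylov method

## 1 Introduction

Images, texts and gene expression profiles have many features, and they are usually projected to a small space before classification. Linear discriminant analysis chooses the projection so that the classes are compact and far apart. More precisely, let $X\in\mathbb R^{d\times n}$ contain $n$ samples with a fixed partition into $k$ nonempty classes, where $2\le k<n$. Let
$$E=[E_B,\;E_W,\;\mathbf 1_n/\sqrt n]$$
be an orthogonal matrix in which the $k-1$ columns of $E_B$ span the centered class indicator vectors. Put $H_B=XE_B$, $H_W=XE_W$ and $H_T=X(I-\mathbf 1_n\mathbf 1_n^T/n)$. The between-class, within-class and total scatter matrices are
$$S_B=H_BH_B^T,\qquad S_W=H_WH_W^T,\qquad S_T=H_TH_T^T=S_B+S_W .$$
Their entries are polynomials in $X$ with rational coefficients. With $\mathscr R$ the range of $S_T$, the *trace-ratio problem* is
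$$\varphi_s=\max_{\substack{V\in\mathbb R^{d\times s},\ V^TV=I\\ \mathrm{span}\{V\}\subseteq\mathscr R}}\varphi(V),\qquad 
\varphi(V)=\frac{\mathrm{tr}(V^TS_BV)}{\mathrm{tr}(V^T(S_T+\mu I)V)}. \tag{1.1}$$
Here $\mu\ge0$ is a fixed rational number. The case $\mu=0$ is problem (2.5) of Shi and Wu (2024), and $\mu>0$ gives the usual regularization (Zhang et al. 2010).

The standard solvers are inner-outer iterations, which solve one eigenproblem for each trial value of the ratio (Guo et al. 2003; Wang et al. 2007; Jia et al. 2009; Ngo et al. 2012). Ferrandi et al. (2024) instead solve small trace-ratio problems in an expanding subspace. Iteration is usually justified by saying that no closed form exists, but we know of no proof of this statement. Without qualification it is false. For singular $S_W$, the problem is related to the null space method (Chen et al. 2000; Zhao et al. 2012). For $d\ge n$ and $s\le k-1$, Shi and Wu (2024) obtained a solution from one pseudoinverse and one QR factorization, and built two fast algorithms on it. Li and Wu (2026) extended this formula to tensors, again with $s=k-1$.

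These formulas stop at $s=k-1$, whereas (1.1) makes sense up to $s=n-1$. This raises two questions:

(a) *For which $d,n,k,s$ does a closed form exist, and how large an eigenproblem must it contain?*

(b) *Where the closed form ends, how much of its computational advantage survives?*

In this paper, we answer both. In Sect. 2, we write (1.1) as one large eigenproblem and derive a new closed form for two classes. In Sect. 3, we compute the Galois group of the optimal value and classify the closed-form cases. We then give an algorithm whose outer iterations never access the data, together with a matching lower bound. Examples are given in Sect. 4, and concluding remarks in Sect. 5.

Several tools are borrowed. Galois theory was used to exclude exact optimization algorithms by Bajaj (1988), and algebraic degrees in semidefinite programming were computed by Nie et al. (2010). Finding Galois groups by monodromy is classical; see Harris (1979). Using one Krylov space for every value of an outer parameter comes from trust-region methods (Gould et al. 1999; Carmon and Duchi 2018). Our gap-free estimate is of the type proved by Musco and Musco (2015), and our lower bound on matrix-vector products is deduced from a theorem of Simchowitz et al. (2018).

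We call $X$ *generic* if its entries are algebraically independent over $\mathbb Q$. Almost every $X$ is generic. Table 1 lists the main notation. Note that $a+b\ge m$.

**Table 1** Notation

| Notation | Description |
|---|---|
| $m=\min(d,n-1)$ | Rank of $S_T$ for generic $X$ |
| $a=\min(m,k-1)$, $b=\min(m,n-k)$ | Ranks of $S_B$ and $S_W$ for generic $X$ |
| $\mathscr S$ | The integers $2\le s\le m$, with the restriction $s>m-b$ if $\mu=0$ |
| $N_s=\binom ms-\binom{m-a}s$ | Number of $s$-subsets of $\{1,\dots,m\}$ that meet $\{1,\dots,a\}$ |
| $\mathbb Q(X)$ | Field generated by the entries of $X$ |
| $\mathrm{Sym}(N)$, $\mathrm{Alt}(N)$ | Symmetric and alternating groups |
| $\kappa(M)$ | Ratio of the largest to the smallest nonzero singular value of $M$ |

## 2 The trace-ratio problem as a single eigenproblem

Through Theorem 2.2, $X$ is any matrix with $S_B\neq0$, and $m,b$ denote the actual ranks of $S_T,S_W$. Let $A$ and $B$ represent the restrictions of $S_B$ and $S_W+\mu I$ to $\mathscr R$ in an orthonormal basis.

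If $\mu=0$ and $s\le m-b$, any $s$ orthonormal null vectors of $B$ attain the largest possible value $\varphi=1$. For $X$ of full column rank we have $m-b=k-1$, and this null space is spanned by $(H_T^T)^\dagger E_B$. This is the centered version of the formula of Shi and Wu (2024).

In all other cases, $\mathrm{tr}(V^TBV)>0$ for every orthonormal $V\in\mathbb R^{m\times s}$, and (1.1) is equivalent to
$$\rho_s=\max_{V^TV=I}\frac{\mathrm{tr}(V^TAV)}{\mathrm{tr}(V^TBV)},\qquad \varphi_s=\frac{\rho_s}{1+\rho_s}.$$
By Ky Fan's maximum principle, $\rho_s$ is the unique $\rho$ for which the $s$ largest eigenvalues of $A-\rho B$ sum to zero. The corresponding eigenvectors form a solution (Guo et al. 2003; Ngo et al. 2012).

Recall the *additive compound* $M^{[s]}$ of an $m\times m$ matrix $M$ (Fiedler 1974). It has order $\binom ms$ and acts on the $s$-th exterior power by
$$M^{[s]}(\mathbf v_1\wedge\dots\wedge\mathbf v_s)=\sum_{i=1}^s\mathbf v_1\wedge\dots\wedge M\mathbf v_i\wedge\dots\wedge\mathbf v_s .$$
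It is linear in $M$ and is symmetric when $M$ is. Its eigenvalues are the sums of $s$ eigenvalues of $M$ with distinct indices. Thus $B^{[s]}$ is positive definite, and the characterization above says that $\lambda_{\max}(A^{[s]}-\rho_sB^{[s]})=0$. These standard facts give the following statement.

**Theorem 2.1** *If $\mu>0$ or $s>m-b$, then $\rho_s>0$ is the largest eigenvalue of the definite pencil $(A^{[s]},B^{[s]})$.*

For two classes and a planar projection, this pencil reduces to a matrix of order $m$.

**Theorem 2.2** *Let $k=s=2\le m$. In an orthonormal eigenbasis of $B$, write $B=\mathrm{diag}(\beta_1,\dots,\beta_m)$ and $A=\mathbf u\mathbf u^T$. Then $\rho_2=\lambda_{\max}(L)$, where*
$$L_{ij}=-\frac{u_iu_j}{\beta_i+\beta_j}\quad(i\ne j),\qquad L_{ii}=\sum_{j\ne i}\frac{u_j^2}{\beta_i+\beta_j}. \tag{2.1}$$
*Two leading eigenvectors of $A-\lambda_{\max}(L)B$ solve (1.1).*

**Proof** As $A+B$ is positive definite and $A$ has rank one, at most one $\beta_i$ vanishes. Hence Theorem 2.1 applies. Define $F\mathbf x=\mathbf u\wedge\mathbf x$. Then $F^T(\mathbf v\wedge\mathbf w)=(\mathbf u^T\mathbf v)\mathbf w-(\mathbf u^T\mathbf w)\mathbf v$, so $A^{[2]}=FF^T$. The nonzero eigenvalues of the pencil are therefore those of $F^T(B^{[2]})^{-1}F$. The quadratic form of this matrix is
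$$\sum_{i<j}\frac{(u_ix_j-u_jx_i)^2}{\beta_i+\beta_j}=\mathbf x^TL\mathbf x .\qquad\square$$

We now return to the values of $m,a,b$ in Table 1 and construct a polynomial satisfied by $\rho_s$. Since $S_B-\rho S_W$ has rank at most $m$, we can write
$$\det(\lambda I-S_B+\rho S_W)=\lambda^{d-m}\prod_{i=1}^m(\lambda-\lambda_i).$$
The product
$$P_s(X;\rho)=\prod_{|I|=s}\Big(\sum_{i\in I}\lambda_i-s\mu\rho\Big) \tag{2.2}$$
is symmetric in the $\lambda_i$, so it belongs to $\mathbb Q[X,\rho]$. For generic $X$ it equals $\det(A^{[s]}-\rho B^{[s]})$, and $A^{[s]}$ has nullity $\binom{m-a}s$. Consequently, for $s\in\mathscr S$,
$$Q_s(X;\rho)=\rho^{-\binom{m-a}{s}}P_s(X;\rho) \tag{2.3}$$
is a polynomial in $\mathbb Q[X,\rho]$ of degree $N_s$ in $\rho$. For generic $X$, its largest root is $\rho_s$.

**Remark 2.1** Dropping the constraint $\mathrm{span}\{V\}\subseteq\mathscr R$ only shifts the index $s$. Indeed, let $\mu=0$, $s>d-b$ and $s'=s-(d-m)$. The $s'$ largest eigenvalues of $A-\rho_{s'}B$ sum to zero, so the last of them is nonpositive. Together with $d-m$ zeros, they are the $s$ largest eigenvalues of $S_B-\rho_{s'}S_W$. The optimal value without the constraint is thus $\varphi_{s'}$.

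## 3 Exact and approximate solutions beyond the null space

In this section, we first show that $Q_s$ admits no further algebraic reduction. We then turn to the cost of approximate solutions.

### 3.1 The Galois group of the optimal value

**Theorem 3.1** *For generic $X$, each $Q_s$ with $s\in\mathscr S$ has $N_s$ distinct roots, and the Galois group of $\prod_{s\in\mathscr S}Q_s$ over $\mathbb Q(X)$ is*
$$\prod_{s\in\mathscr S}\mathrm{Sym}(N_s).$$
*In particular, $\rho_s$ and $\varphi_s$ have degree exactly $N_s$ over $\mathbb Q(X)$.*

**Proof** We may regard the entries of $X$ as indeterminates. It suffices to prove that the Galois group $\mathscr G$ over $\mathbb C(X)$ is the full product, since $\mathscr G$ is a subgroup of the group over $\mathbb Q(X)$.

Let $\mathscr U$ be the set of complex $X$ at which every $Q_s$ has degree $N_s$ and distinct roots. Near a point $X_0\in\mathscr U$, the roots are holomorphic functions that generate the splitting field. Continuation along a loop in $\mathscr U$ preserves all polynomial relations among them, and so gives an element of $\mathscr G$.

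We use entire curves $X(\theta)$ with $X(0)=X_0$. Such a curve leaves $\mathscr U$ only at a discrete set of parameters. By a *loop around* $\theta_0$, we mean a path that avoids this set, runs from $0$ to a small circle about $\theta_0$, goes round it once, and returns the same way. It fixes every root that is meromorphic in $\theta$. It interchanges the roots of a quadratic factor whose discriminant has a simple zero at $\theta_0$, and fixes them if the discriminant is nonzero there.

(i) *First, we label the roots at a diagonal point.*

Let $\mathscr A=\{1,\dots,a\}$ and $\mathscr B=\{m-b+1,\dots,m\}$. These sets cover $\{1,\dots,m\}$. Take parameters $\alpha_i>0$ for $i\in\mathscr A$ and $\beta_i>0$ for $i\in\mathscr B$, and set the other $\alpha_i,\beta_i$ to zero. Below we require finitely many nonzero real-analytic functions of the positive parameters not to vanish. We fix a choice that meets all these requirements.

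The factors $H_B,H_W$ can be prescribed freely by taking $X=H_BE_B^T+H_WE_W^T$. We keep their last $d-m$ rows equal to zero and omit those rows. Choose $X_0$ with
$$S_B=\mathrm{diag}(\alpha_1,\dots,\alpha_m),\qquad S_W=\mathrm{diag}(\beta_1,\dots,\beta_m),$$
and write
$$\alpha(I)=\sum_{i\in I}\alpha_i,\qquad \beta(I)=|I|\mu+\sum_{i\in I}\beta_i .$$
If $|I|\in\mathscr S$, then $\beta(I)>0$. By (2.2), the roots of $Q_s(X_0;\cdot)$ are
$$\alpha(I)/\beta(I),\qquad I\in\mathscr J_s:=\{I:\ |I|=s,\ I\cap\mathscr A\neq\emptyset\}.$$

Suppose that $\alpha(I)\beta(J)=\alpha(J)\beta(I)$ identically, with $I,J\in\mathscr J_s$. The two groups of variables are separate, so $\alpha(I)$ and $\alpha(J)$ are proportional, and hence equal. Then $\beta(I)=\beta(J)$ as well, and so $I=J$. We may therefore require the roots to be distinct. Thus $X_0\in\mathscr U$, and $\mathscr G$ acts on the sets $\mathscr J_s$.

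Transpositions along the edges of a connected graph generate the symmetric group on its vertices. It remains to find such transpositions in $\mathscr G$ for each $\mathscr J_s$, each of them fixing all roots of the other polynomials $Q_{s'}$.

(ii) *Second, we treat the case $a\ge2$.*

Call a pair $\{i,j\}$ *mixed* if it meets both $\mathscr A$ and $\mathscr B$. For every mixed pair we may require
$$c=(\alpha_i-\alpha_j)(\beta_i-\beta_j)\ne0 .$$
Fix such a pair. Keep $H_B$ fixed, and rotate rows $i,j$ of $H_W$ through the complex angle $\theta$. Only one $2\times2$ block of $S_B-\rho S_W$ changes, and its trace is constant. Hence the factors of (2.2) that contain both or neither of its eigenvalues do not depend on $\theta$.

The other factors come in pairs, indexed by sets $K$ disjoint from $\{i,j\}$ with $|K|+1\in\mathscr S$. Put $I=K\cup\{i\}$, $J=K\cup\{j\}$ and $t=\sin^2\theta$. With $R_\theta$ the $2\times 2$ rotation, the product of the pair is
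$$\begin{aligned}q_K(\rho)&=\det\!\big(\mathrm{diag}(\alpha(I),\alpha(J))-\rho R_\theta\,\mathrm{diag}(\beta(I),\beta(J))R_\theta^T\big)\\
&=\big(\alpha(I)-\rho\beta(I)\big)\big(\alpha(J)-\rho\beta(J)\big)-ct\rho .\end{aligned}$$
If $\alpha(I)\alpha(J)=0$, its roots are entire in $\theta$, and we may disregard $K$. Otherwise $I,J\in\mathscr J_{|K|+1}$, and the discriminant is
$$(ct+w_K^+)(ct+w_K^-),\qquad w_K^\pm=\Big(\sqrt{\alpha(I)\beta(J)}\pm\sqrt{\alpha(J)\beta(I)}\Big)^2 .$$

Since $w_K^+>w_K^-\geq0$, the number $t_K=-w_K^+/c$ is a nonzero simple root of the discriminant. At $t=1$ the discriminant equals $(\alpha(I)\beta(I)-\alpha(J)\beta(J))^2$, which is not identically zero by the argument in (i). So we may require $t_K\neq1$. Choose $\theta_K$ with $\sin^2\theta_K=t_K$. As $t_K\notin\{0,1\}$, the discriminant has a simple zero at $\theta_K$ as a function of $\theta$.

Let $K'$ be another such set, of any size, with $K\not\subseteq K'$. Choose $l\in K\setminus K'$. At least one of $\alpha_l,\beta_l$ is a free parameter. The function $w_K^+$ increases strictly with it, whereas $w_{K'}^\pm$ do not depend on it. We may thus require $w_K^+\ne w_{K'}^\pm$.

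A loop around $\theta_K$ now gives the transposition $(I\;J)$, possibly multiplied by transpositions belonging to sets $K'\supsetneq K$. By downward induction on $|K|$, each $(I\;J)$ itself lies in $\mathscr G$.

Finally, we check that exchanges of mixed pairs connect $\mathscr J_s$. Arbitrary single exchanges do connect it, because every member is at most one exchange away from a set containing $1$. It is therefore enough to replace a non-mixed exchange $K\cup\{i\}\to K\cup\{j\}$ in $\mathscr J_s$ by two mixed ones. If $\{i,l\}$ and $\{j,l\}$ are mixed, we can pass through
$$K\cup\{l\}\quad(l\notin K),\qquad\text{or}\qquad (K\setminus\{l\})\cup\{i,j\}\quad(l\in K),$$
provided that this intermediate set meets $\mathscr A$. There are two cases.

- Suppose $i,j\notin\mathscr A$. Take $l\in\mathscr A\setminus K$ if possible. Otherwise $\mathscr A\subseteq K$, and any $l\in\mathscr A$ works because $a\ge2$.
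- Suppose $i,j\notin\mathscr B$, so that $i,j\in\mathscr A$. Take $l\in K\cap\mathscr B$ if possible. Otherwise $K\subseteq\mathscr A$, and any $l\in\mathscr B$ works because $|K|=s-1\ge1$.

(iii) *Third, we treat the case $a=1$.*

Now $\mathscr J_s$ consists of the $s$-sets containing $1$, and $\{2,\dots,m\}\subseteq\mathscr B$. Fix distinct $i,j\ge2$ and require $\beta_i\ne\beta_j$. Keep $H_B$ fixed, and add to the first row of $H_W$ its $i$-th row times $\theta/\beta_i$ and its $j$-th row times $\theta/\beta_j$. On the indices $1,i,j$, the scatter matrices become
$$A_3=\mathrm{diag}(\alpha_1,0,0),\qquad 
B_3=\begin{pmatrix}\beta_1+\gamma\theta^2&\theta&\theta\\ \theta&\beta_i&0\\ \theta&0&\beta_j\end{pmatrix},\qquad \gamma=\frac1{\beta_i}+\frac1{\beta_j},$$
and they are unchanged elsewhere.

Group the factors of (2.2) by the set $K$ of indices chosen outside this block, and let $e=s-|K|\in\{0,1,2,3\}$. Each group has product
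$$\det\Big(A_3^{[e]}-\rho\Big[B_3^{[e]}+\Big(s\mu+\sum_{l\in K}\beta_l\Big)\mathrm{Id}\Big]\Big),$$
where the compound of order $0$ is the scalar $0$. For $e=0,1,2,3$, the ranks of $A_3^{[e]}$ are $0,1,2,1$. After the division in (2.3), only the groups with $e=2$ give nonlinear factors.

Let $e=2$, and put $I=K\cup\{1,i\}$, $J=K\cup\{1,j\}$ and $D_K=\beta(K\cup\{i,j\})$. In the basis $\mathbf e_1\wedge\mathbf e_i,\ \mathbf e_1\wedge\mathbf e_j,\ \mathbf e_i\wedge\mathbf e_j$, we have $A_3^{[2]}=\mathrm{diag}(\alpha_1,\alpha_1,0)$, and the matrix in square brackets is
$$\begin{pmatrix}\beta(I)+\gamma\theta^2&0&-\theta\\0&\beta(J)+\gamma\theta^2&\theta\\-\theta&\theta&D_K\end{pmatrix}.$$
The determinant thus equals $-\rho D_K\det(\alpha_1\mathrm{Id}-\rho\Sigma_K)$, where $\Sigma_K$ is the Schur complement of the entry $D_K$. The discriminant of the quadratic $\det(\alpha_1\mathrm{Id}-\rho\Sigma_K)$ is
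$$\alpha_1^2\big((\beta_i-\beta_j)^2+4\theta^4/D_K^2\big).$$

Its zeros are simple and satisfy $|\theta|^2=|\beta_i-\beta_j|D_K/2$. We may require the numbers $D_K$ to be distinct for distinct $K$ of all sizes. A loop around one of these zeros then gives exactly the transposition $(I\;J)$. These exchanges connect $\mathscr J_s$, which completes the proof. $\square$

### 3.2 A classification of the closed-form cases

We next say precisely what a closed form is.

**Definition 3.1** Problem (1.1) has a *closed form of order $r$* at $X$ if the entries of some solution lie in the last field of a finite tower
$$\mathbb Q(X)=\mathbb F_0\subseteq\mathbb F_1\subseteq\dots\subseteq\mathbb F_t\subseteq\mathbb C .$$
Each $\mathbb F_{i+1}$ must be the splitting field over $\mathbb F_i$ either of a polynomial of degree at most $r$, or of a binomial $x^e-c$ of any degree.

This allows any finite number of arithmetic operations, radicals, pseudoinverses and QR factorizations. It also allows eigenvalue and singular value decompositions of matrices of rank at most $r$, with eigenvectors found by elimination. The tower may depend on $X$, so comparisons, pivoting and terminating loops are covered.

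**Theorem 3.2** *Let $X$ be generic and $s\in\mathscr S$. Then (1.1) has a closed form of order $N_s$. If $N_s\ge5$, it has none of smaller order. This remains true if the optimal values and optimal orthogonal projectors for all other $s'\in\mathscr S$ are adjoined to $\mathbb F_0$.*

**Proof** By Theorem 3.1, $\rho_s$ is a simple root of $P_s$. Hence $(A-\rho_sB)^{[s]}$ has nullity one. So exactly one $s$-subset of the eigenvalues of $A-\rho_sB$ sums to zero, namely the $s$ largest, and these differ from the remaining eigenvalues.

Every automorphism over $\mathbb Q(X,\rho_s)$ preserves that subset. The monic polynomial $f$ with these $s$ roots therefore has coefficients in $\mathbb Q(X,\rho_s)$. The optimal subspace is the intersection of $\mathscr R$ with the null space of $f(S_B-\rho_s(S_W+\mu I))$. Its projector has entries in $\mathbb Q(X,\rho_s)$, and an orthonormal basis needs only square roots. This proves the first assertion.

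For the second, enlarge $\mathbb F_0$ to the splitting field of $\prod_{s'\neq s}Q_{s'}$. By the preceding paragraph, this field contains all the other optimal values and projectors. Let $N=N_s\ge5$, consider a tower of order $r<N$, and let $\mathscr G_i$ be the Galois group of $Q_s$ over $\mathbb F_i$. Theorem 3.1 gives $\mathscr G_0=\mathrm{Sym}(N)$.

Suppose that $\mathscr G_i\supseteq\mathrm{Alt}(N)$. The group $\mathscr G_{i+1}$ is normal in $\mathscr G_i$, so it is trivial or contains $\mathrm{Alt}(N)$. Moreover, $\mathscr G_i/\mathscr G_{i+1}$ is a quotient of $\mathrm{Gal}(\mathbb F_{i+1}/\mathbb F_i)$. This quotient is solvable or has order at most $r!<N!/2$. Hence $\mathscr G_{i+1}$ is not trivial.

By induction, $Q_s$ remains irreducible over $\mathbb F_t$, so $\rho_s\notin\mathbb F_t$. As $\rho_s$ is a rational function of $X$ and any solution $V$, no solution has all its entries in $\mathbb F_t$. $\square$

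All eigenproblems in the usual algorithms reduce to order at most $m$. The next theorem lists the cases in which finitely many of them suffice.

**Theorem 3.3** *Let $X$ be generic and $1\le s\le m$. Then (1.1) has a closed form of order $m$ if and only if one of the following holds:*

1. *$\mu=0$ and $s\le m-b$;*
2. *$s\in\{1,\,m-1,\,m\}$;*
3. *$k=s=2$.*

**Proof** Cases 1 and 3 were solved in Sect. 2. For the remaining instances of case 2, the pencil in Theorem 2.1 has order at most $m$.

Outside these cases, $s\in\mathscr S$ and $2\le s\le m-2$. Counting subsets by their smallest element gives
$$N_s=\sum_{l=1}^a\binom{m-l}{s-1}.$$
If $k\ge3$, then $m\ge4$ and $a\ge2$, so $N_s\ge(m-1)+(m-2)\ge m+1$. If $k=2$, then $3\le s\le m-2$ and $m\ge5$, so $N_s\ge\binom{m-1}2\ge m+1$. In both cases $N_s\ge5$, and Theorem 3.2 applies. $\square$

**Remark 3.1** Let $d\ge n$ and $3\le k\le n-3$. Theorem 3.3 shows that the range $s\le k-1$ of Shi and Wu (2024) cannot be extended even to $s=k$ with eigenproblems of order $m$. It also shows that every rational $\mu>0$, however small, destroys the closed form for $2\le s\le k-1$.

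**Remark 3.2** The lower bound does not rely on transcendental data. By the density form of Hilbert's irreducibility theorem (Cohen 1981), the proportion of integer specializations in $[-H,H]^{d\times n}$ that preserve the Galois group tends to one as $H\to\infty$. The same holds for the ranks $m,a,b$. The proof of Theorem 3.2 applies at all these integer matrices.

### 3.3 A block Krylov algorithm beyond the closed form

We now consider question (b), with $\mu=0$. A feasible $V$ is *$\varepsilon$-accurate* if $\varphi(V)\ge(1-\varepsilon)\varphi_s$. We measure cost by the number of products of $X$ or $X^T$ with a vector.

For comparison, let $X$ have full column rank and $s\le k-1$. As in Algorithm 3 of Shi and Wu (2024), apply LSQR (Paige and Saunders 1982) to $H_T^TF=Y$, where $Y$ consists of $s$ columns of $E_B$. The iterates lie in $\mathscr R$. If $\|H_T^TF-Y\|_2\le\zeta<1$, then for every $\mathbf c$,
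$$\|H_W^TF\mathbf c\|_2\le\zeta\|\mathbf c\|_2,\qquad \|H_T^TF\mathbf c\|_2\ge(1-\zeta)\|\mathbf c\|_2 .$$
An orthonormal basis $V$ of $\mathrm{span}\{F\}$ thus satisfies $\varphi(V)\ge1-\zeta^2/(1-\zeta)^2$. By the standard conjugate gradient estimate, an $\varepsilon$-accurate solution costs
$$O\big(s\,\kappa(X)\log(2s/\varepsilon)\big) \tag{3.1}$$
products.

For $s>m-b$, we need eigenvectors of $S_W-S_B/\rho_s$, and $\rho_s$ is unknown. However, the unknown term has its range in $\mathrm{span}\{H_B\}$. If the starting block contains $H_B$, one Krylov space serves all values of $\rho$.

> **Algorithm 1** A single block Krylov run for the trace-ratio problem
>
> **Input:** The data matrix $X$, a reducing dimension $s>m-b$, and a depth $q$.
>
> **Output:** An approximate solution $\widetilde V$.
>
> 1. Draw an $n\times s$ standard Gaussian matrix $\Omega$, and form $G=H_T\Omega$.
> 2. Compute an orthonormal basis $U$ of $\mathscr K_q=\mathrm{span}\{S_W^i[H_B,G]:0\le i\le q\}$.
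> 3. Compute a solution $\widehat V$ of the trace-ratio problem for $U^TS_BU$ and $U^TS_WU$.
> 4. Return $\widetilde V=U\widehat V$.

The algorithm uses at most $(2q+3)(s+k-1)$ products. Once the projected matrices are formed, Step 3 does not access $X$. Solving it iteratively to relative accuracy $\varepsilon'$ only multiplies the guarantee below by $1-\varepsilon'$.

In the next theorem, $X$ is any matrix with $S_B\ne0$, and $m,b$ are the actual ranks. Let $\tau>0$ be the sum of the $s$ smallest eigenvalues of $S_W$ on $\mathscr R$, and put
$$\omega=\big(s\|S_W\|_2/\tau\big)^{1/2}\ge1 .$$

**Theorem 3.4** *Let $\varepsilon,\delta\in(0,1)$ and*
$$q\ge\frac{\omega}{\sqrt\varepsilon}\,\ln\frac{6\,\omega\,\kappa(H_T)\,n^{5/2}}{\delta^{3/2}\sqrt\varepsilon}.$$
*Then Algorithm 1 returns an $\varepsilon$-accurate solution with probability at least $1-\delta$.*

**Proof** Let $M$ be the restriction of $S_W-S_B/\rho_s$ to $\mathscr R$. Denote its eigenvalues by $\nu_1\le\dots\le\nu_m$, and let $V_*$ contain its first $s$ orthonormal eigenvectors. Then
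$$\nu_m\le\|S_W\|_2,\qquad \nu_1+\dots+\nu_s=0. \tag{3.2}$$
Since the range of $S_B$ lies in $\mathscr K_0$, we have $M\mathscr K_i\subseteq\mathscr K_{i+1}$. So the columns of $p(M)G$ lie in $\mathscr K_q$ for every polynomial $p$ of degree at most $q$.

We first bound the starting block. We can write $V_*^TG=(V_*^TS_TV_*)^{1/2}\Omega'$, where $\Omega'$ is $s\times s$ standard Gaussian. Each row of $(\Omega')^{-1}$ has norm distributed as $1/|\xi|$, with $\xi$ standard normal. A union bound gives $\|(\Omega')^{-1}\|_F\le2s^{3/2}/\delta$, and Markov's inequality gives $\|\Omega\|_F\le\sqrt{2ns/\delta}$. Each bound fails with probability at most $\delta/2$. When both hold,
$$\|G(V_*^TG)^{-1}\|_2\le\Gamma:=3\kappa(H_T)n^{5/2}\delta^{-3/2}.$$

Put $\eta=\varepsilon/\omega^2<1$. By the choice of $q$, the Chebyshev polynomial $T_q$ satisfies
$$T_q(1+2\eta)\ge\tfrac12(1+2\sqrt\eta)^q\ge\tfrac12e^{q\sqrt\eta}\ge\Gamma/\sqrt\eta .$$
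Let $\widetilde\nu_1\le\widetilde\nu_2\le\cdots$ be the Ritz values of $M$ on $\mathscr K_q$. We claim that
$$\widetilde\nu_j\le\nu_j+\eta\Lambda_j,\qquad \Lambda_j=\|S_W\|_2-\nu_j,\qquad 1\le j\le s. \tag{3.3}$$

This is clear if $\Lambda_j=0$. Otherwise, let
$$p(x)=T_q\big(1+2(\nu_j+\eta\Lambda_j-x)/\Lambda_j\big).$$
Then $|p|\le1$ on $[\nu_j+\eta\Lambda_j,\|S_W\|_2]$, and $p\ge T_q(1+2\eta)$ on $(-\infty,\nu_j]$. For $\mathbf c\in\mathbb R^s$ supported on its first $j$ entries, set
$$\mathbf g=G(V_*^TG)^{-1}\mathbf c,\qquad \mathbf v=p(M)\mathbf g .$$
We have $V_*^T\mathbf g=\mathbf c$ and $\|\mathbf g\|_2\le\Gamma\|\mathbf c\|_2$. Expanding in the eigenvectors of $M$ gives
$$\mathbf v^T\big(M-(\nu_j+\eta\Lambda_j)I\big)\mathbf v\le\Lambda_j\big(\Gamma^2-\eta\,T_q(1+2\eta)^2\big)\|\mathbf c\|_2^2\le0 .$$
These vectors $\mathbf v$ form a $j$-dimensional subspace of $\mathscr K_q$, so (3.3) follows from the Courant–Fischer theorem.

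Let $V$ contain the first $s$ Ritz vectors. Summing (3.3) and using (3.2), we obtain
$$\mathrm{tr}(V^TS_WV)-\frac{\mathrm{tr}(V^TS_BV)}{\rho_s}\le\eta s\|S_W\|_2=\varepsilon\tau\le\varepsilon\,\mathrm{tr}(V^TS_WV).$$
Thus $\mathrm{tr}(V^TS_BV)/\mathrm{tr}(V^TS_WV)\ge(1-\varepsilon)\rho_s$, which implies $\varphi(V)\ge(1-\varepsilon)\varphi_s$. Finally, $\varphi(\widetilde V)\ge\varphi(V)$ by Step 3. $\square$

**Remark 3.3** Theorem 3.4 needs no eigenvalue gap. If $X$ has full column rank and $s\ge k$, then $\tau\ge(s-k+1)\sigma_{\min}^2(X)$ and $s-k+1\ge s/k$. Hence $\omega\le\sqrt k\,\kappa(X)$, and also $\kappa(H_T)\le\kappa(X)$. For fixed $k$, $\kappa(X)$ and $\delta$, the cost is $O(s\log(n/\varepsilon)/\sqrt\varepsilon)$.

### 3.4 A matching lower bound

The dependence on $\varepsilon$ in Theorem 3.4 is much worse than in (3.1). To show that this is unavoidable, we use the main theorem of Simchowitz et al. (2018), for deformed Wigner matrices, in the following weakened form.

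**Lemma 3.1** (Simchowitz et al. 2018) *There are absolute constants $c_0,C_0>0$ with the following property. For every integer $h\ge1$, every $g\in(0,c_0]$ and all sufficiently large $p$, there is a random symmetric $p\times p$ matrix $Z$, with eigenvalues $z_1\ge\dots\ge z_p$, such that:*

1. *With probability at least $0.9$, we have $\|Z\|_2\le C_0$ and $z_h\ge1$.*
2. *Any adaptive randomized algorithm using at most $c_0h\ln p/\sqrt g$ products with $Z$ has probability at most $1/4$ of returning an orthonormal $V'\in\mathbb R^{p\times h}$ with $\mathrm{tr}(V'^TZV')\ge(1-c_0g)\sum_{i\le h}z_i$.*

**Theorem 3.5** *For each $k\ge2$ there is $c_k>0$ such that the following holds. Let $s\ge k$ and $0<\varepsilon\le c_k$. Let $n$ be sufficiently large in terms of $k,s,\varepsilon$, and let $d\ge n$. Suppose an algorithm returns an $\varepsilon$-accurate solution with probability at least $2/3$ for every full column rank $X\in\mathbb R^{d\times n}$ with $\kappa(X)\le3$. Then in the worst case it uses at least $c_k\,s\ln n/\sqrt\varepsilon$ products.*

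**Proof** Apply Lemma 3.1 with
$$h=s-k+1,\qquad p=n-k,\qquad g=C_0(k+8)\varepsilon/c_0 .$$
We take $c_k$ small enough that $g\le c_0$ and $\varepsilon\le1/2$. Put $D=2I-Z/C_0$ and
$$X=\mathrm{diag}(I_{k-1},D,1)\,E^T,$$
with zero rows appended if $d>n$. Each product with $X$ or $X^T$ needs one product with $Z$.

Assume the event in part 1 of the lemma. The eigenvalues $y_1\le\dots\le y_p$ of $D$ then lie in $[1,3]$, so $\kappa(X)\le3$. The space $\mathscr R$ consists of the first $n-1$ coordinates, and on it
$$S_B=\mathrm{diag}(I_{k-1},0),\qquad S_W=\mathrm{diag}(0,D^2).$$
Every feasible $V$ has $\mathrm{tr}(V^TS_BV)\le k-1$ and $\mathrm{tr}(V^TS_WV)\ge\tau=\sum_{i\le h}y_i^2$. Both bounds are attained together, so $1/\varphi_s=1+\tau/(k-1)$.

If $V$ is $\varepsilon$-accurate, then $1/\varphi(V)\le(1+2\varepsilon)/\varphi_s$. Since $\tau\le9h$, this gives
$$\mathrm{tr}(V^TS_WV)\le\tau+2\varepsilon(k-1+\tau)\le\tau+2(k+8)h\varepsilon .$$
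The span of $V$ meets the coordinate block of $D$ in dimension at least $h$. From this intersection we obtain, without further products, an orthonormal $V'\in\mathbb R^{p\times h}$ with
$$\mathrm{tr}(V'^TD^2V')-\tau\le2(k+8)h\varepsilon. \tag{3.4}$$

Let $w_i\in[0,1]$ be the diagonal entries of $V'V'^T$ in an eigenbasis of $D$. They sum to $h$. Hence for every function $f$,
$$\mathrm{tr}(V'^Tf(D)V')-\sum_{i\le h}f(y_i)=\sum_{i>h}w_i\big(f(y_i)-f(y_h)\big)+\sum_{i\le h}(1-w_i)\big(f(y_h)-f(y_i)\big).$$
As $y_i\ge1$, the right-hand side for $f(y)=y^2$ is at least twice that for $f(y)=y$. By (3.4) and $z_h\ge1$,
$$\mathrm{tr}(V'^TZV')\ge\sum_{i\le h}z_i-C_0(k+8)h\varepsilon\ge(1-c_0g)\sum_{i\le h}z_i .$$

This happens with probability at least $0.9\cdot\frac23>\frac14$. By Lemma 3.1, the algorithm needs more than $c_0h\ln(n-k)/\sqrt g$ products. Since $h\ge s/k$, the theorem follows. $\square$

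**Remark 3.4** Once also $n\ge1/\varepsilon$, Theorem 3.5 matches Remark 3.3. So for fixed $k$, well-conditioned data and large $n$, Algorithm 1 uses the optimal number of products up to a constant factor. We do not claim that its dependence on $\kappa(X)$ is optimal.

## 4 Examples

In this section, we illustrate the results by direct calculations with $\mu=0$. No numerical experiments are reported.

**Example 1** Take four samples in two classes with $A=\mathbf 1_3\mathbf 1_3^T$ and $B=\mathrm{diag}(0,1,2)$. For $s=1$ the solution is $\mathbf e_1$. For $s=2$, the matrix (2.1) is the Laplacian of a triangle with weights $1,\frac12,\frac13$. Its nonzero eigenvalues solve $3\rho^2-11\rho+9=0$, so
$$\rho_2=(11+\sqrt{13})/6\approx2.434 .$$
Among planes containing $\mathbf e_1$, the best value is the larger root of $(2-\rho)(2-2\rho)=1$, which is $(3+\sqrt3)/2\approx2.366$. So the optimal plane cannot be found by adding a direction to the null space solution.

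**Example 2** For $k=s=3$ and $d\ge n\ge6$, we have $N_3=\binom{n-2}2+\binom{n-3}2=(n-3)^2$. Already for six generic samples, the optimal value has Galois group $\mathrm{Sym}(9)$.

**Example 3** One experiment of Shi and Wu (2024) on the AR database has $d=19800$, $n=1560$, $k=100$ and $s=99$. A solution then needs only arithmetic and square roots. For generic data of the same size and $s=100$, the smallest order of a closed form is
$$\binom{1559}{100}-\binom{1460}{100}>10^{159}.$$

## 5 Concluding remarks

We have determined when the trace-ratio problem has a closed form. For generic data, eigenproblems of order at most $\mathrm{rank}(S_T)$ suffice in exactly three situations: the null space case, the extreme dimensions $s=1,m-1,m$, and the two-class planar case solved by (2.1). In all other situations, the least possible order is $\binom ms-\binom{m-a}s$, and the optimal values for other reducing dimensions do not lower it.

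For $d\ge n$, the step from $s=k-1$ to $s=k$ also changes the cost of approximation, from logarithmic in $1/\varepsilon$ to order $\log n/\sqrt\varepsilon$. One advantage of the closed form does survive: a single Krylov space, built without knowing the optimal ratio, is enough. The sharp dependence of this cost on the condition number and on the number of classes remains open.
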